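# Average-case polynomial-time Bayesian inference for sparse stochastic reaction networks observed at short intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of rejection-based Bayesian inference for a stochastic reaction network typically grows exponentially with the number of reactions, $M$. We prove that this growth can be avoided for sparse networks. We assume that the reactions have distinct nonzero state changes, that nonzero propensities lie in a fixed range, and that the log rate constants have independent priors comparable to uniform distributions on intervals of bounded length. All species are recorded without error at $N_t$ equally spaced times.

Fix $\eta>0$. If the spacing is below a constant that depends on neither $M$ nor $N_t$, a multilevel rejection algorithm samples the joint posterior of all rate constants to total variation error $h$ at expected cost $O((MN_t)^{2+\eta}h^{-\eta})$. Error and cost are averaged over data from the prior predictive distribution. No ergodicity or geometric assumption is needed.

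Conversely, if exponentially hard local one-way functions exist, then some networks in the same class require cost exponential in $M$ when one snapshot is taken at a larger constant spacing.

# Author Summary

A simulation of a large biochemical network almost never reproduces a given data set, so inference by simulation and rejection becomes infeasible as the network grows. We match the data one number at a time and resimulate only small parts of the network. For sparse networks with bounded rates, observed exactly and often enough, we prove that this recovers the Bayesian posterior at an average cost that is nearly quadratic in the size of the problem. Larger networks do not have to be observed more often. Under a cryptographic assumption, some restriction on the observation frequency is unavoidable.

# Introduction

Rate constants of stochastic reaction networks are commonly inferred from snapshots of the copy numbers. The likelihood is usually intractable, whereas sample paths are easily generated by the *Gillespie direct method* (GDM) [1]. *Approximate Bayesian computation* (ABC) therefore simulates the model and retains the parameters whose output is close to the data. Its main weakness is the *curse of dimensionality*. With exact matching, the number of simulations per accepted sample, averaged over the data, equals the number of possible data sets. This is typically at least exponential in the size of the network.

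Warne et al. [2] proposed a multilevel estimator of the posterior *cumulative distribution function* (CDF), in which a sample accepted at one threshold is reused whenever it also passes the next. On mono-molecular chains with two, three and four reactions, their peak gains over ABC rejection were about 20, 10 and 5. They identified the curse of dimensionality as the outstanding problem.

Several later methods reduce the cost of ABC through multilevel or rare event sampling [3–5], or replace simulation by convex feasibility tests [6]. Data augmentation methods [7, 8] have the exact posterior as their stationary distribution. Block particle filters achieve dimension-free local errors under a mixing condition, at the price of a bias [9]. There are also efficient algorithms for learning local generators, including quantum ones [10], but these give point estimates. We know of no earlier polynomial bound for sampling the joint posterior of the rate constants of a general sparse network at a fixed observation spacing.

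In this study, we prove such a bound on average over the data, for bounded propensities, exact and complete snapshots, and a sufficiently small constant spacing. The number of unobserved events between two snapshots may be proportional to $M$. The network may have absorbing states or reactions that are almost never enabled, and the record may have any length. We also show, conditionally on a cryptographic hypothesis, that the restriction on the spacing cannot be removed.

Our approach uses several known ideas. We keep the nested acceptance regions of [2], but introduce the data sequentially, as in [11]. The analysis exchanges clusters between two copies of the system [12–14] and uses a random-cluster representation [15]. It controls cluster sizes by counting, as in threshold proofs for error correction [16]. It then chains weak Poincaré inequalities [17] along the levels, as in [18, 19]. The main new step concerns the rate constants, each of which couples all the observation intervals. We show that they split into groups of logarithmic size, however many snapshots are taken.

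# Methods

In this section, we specify the model and our assumptions, and then present the algorithm.

## Reaction networks and Bayesian inference

Consider $N$ species and $M$ reactions. In state $\mathbf x$, reaction $j$ has propensity $k_jg_j(\mathbf x)$ and changes the state by $\boldsymbol\nu_j$. It is *enabled* if $g_j(\mathbf x)>0$. The functions $g_j\ge0$ and the initial state are known, and $\boldsymbol\theta=(k_1,\dots,k_M)$ is unknown. The data are $\mathcal D=[\mathbf X(t_1),\dots,\mathbf X(t_{N_t})]$, where $t_i=i\Delta t$. We call $(t_{i-1},t_i]$ interval $i$.

A path $Z$ is a finite set of events $(j,t)$. Its density with respect to Lebesgue measure on the firing times is

$$p(Z\mid\boldsymbol\theta)=\prod_{j=1}^M\Big[k_j^{R_j}e^{-k_jG_j}\prod_{t:(j,t)\in Z}g_j(\mathbf X(t-))\Big],\tag{1}$$

where $R_j$ counts the firings of reaction $j$ and $G_j=\int g_j(\mathbf X(t))\,\mathrm dt$. Under independent priors, the rate constants are independent given $Z$, with

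$$p(k_j\mid Z)\propto p(k_j)\,k_j^{R_j}e^{-k_jG_j}.\tag{2}$$

The error of an algorithm with output $\hat{\boldsymbol\theta}$ is

$$\mathrm{err}=\mathbb E\,\big\|\mathrm{Law}(\hat{\boldsymbol\theta}\mid\mathcal D)-\mathrm{Law}(\boldsymbol\theta\mid\mathcal D)\big\|_{\mathrm{TV}}.\tag{3}$$

Here, and in all expected costs, $\mathcal D$ is generated by drawing $\boldsymbol\theta$ from the prior and running the model.

We charge unit cost for an elementary real operation, a propensity evaluation, a uniform random number, or a draw from the one-dimensional density in Equation (2). For uniform and log-uniform priors, this density has truncated gamma form.

## Assumptions

We say that reaction $j$ *involves* a species if it changes that species or if $g_j$ depends on it. We assume that there are constants $d\ge2$, $\omega\ge1$, $\kappa\ge1$ and $a_{\max}>0$ such that:

1. each reaction involves at most $d$ species, each species is involved in between one and $d$ reactions, and the vectors $\boldsymbol\nu_j$ are nonzero and distinct;
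2. the $k_j$ are independent under the prior, each $\log k_j$ has a density on an interval of length at most $\omega$, and the logarithm of this density varies by at most $\omega$ there;
3. for all $k_j$ in the support of the prior, every propensity is zero or lies in $[a_{\max}/\kappa,a_{\max}]$.

Values of $g_j$ at local configurations that never occur may be set to zero. Assumption 3 therefore covers mass-action networks of bounded order with bounded copy numbers and rate constants in a fixed compact subinterval of $(0,\infty)$.

Two reactions *touch* if they involve a common species. They are *adjacent* if they touch a common reaction. Both relations are reflexive, and each reaction is adjacent to at most $D=d^4$ reactions. Connectedness always refers to adjacency.

## A multilevel approach to exact matching

### Levels

List the $L=NN_t$ entries of $\mathcal D$ one snapshot after another, and let $\mathcal D_\ell$ denote the first $\ell$ entries. For $\ell<L$, the *current* interval is the one at whose end entry $\ell+1$ is recorded. Earlier intervals are *complete*.

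Let $\pi_\ell$ be the law, given $\mathcal D_\ell$, of $\boldsymbol\theta$ and the path up to the end of the current interval. Let $\pi_L$ be the full posterior of $(\boldsymbol\theta,Z)$. These are ABC posteriors for a geometric sequence of thresholds, if two data sets that share exactly $\ell$ leading entries are given discrepancy $2^{-\ell}$.

### Local moves

When a sample from $\pi_\ell$ fails to match the next entry, we refresh it by the moves in Algorithm 1. These depend on a block size $b$.

**Algorithm 1** Local move at level $\ell$

1. From a uniformly chosen reaction, take $2b$ steps, each to a uniformly chosen adjacent reaction. Let $S$ be the set visited, and stop if $|S|>b$. Choose $i$ uniformly between $0$ and the index of the current interval.
2. If $i=0$, redraw $k_j$ from Equation (2) for each $j\in S$, and stop.
3. Stop if, in interval $i$, the reactions of $S$ fire more than $b$ times in total, or a reaction outside $S$ but adjacent to it fires.
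4. From $\mathbf X(t_{i-1})$, run the GDM over interval $i$ using only the reactions that touch $S$. Reject as soon as a reaction outside $S$ fires or there are more than $b$ events.
5. Reject unless the new events and the old events of $S$ give the same net change in every species whose value at $t_i$ belongs to $\mathcal D_\ell$.
6. After a rejection, return to line 4. Otherwise, replace the old events of $S$ in interval $i$ by the new ones, and update the $R_j$ and $G_j$.

### The multilevel algorithm

For a target error $h$, set

$$Q=\max\{Q_0,\lceil dMN_t/h\rceil\},\qquad b=\Big\lceil\frac{200\log Q}{\log\lambda}\Big\rceil,$$

$$\tau_0=20MN_t\,b\,D^{2b+1}e^{2b},\qquad \tau=\lceil100\,\tau_0\log Q\rceil.$$

The large constants $\lambda$ and $Q_0$ are chosen in the proof.

**Algorithm 2** Multilevel rejection sampling with local moves

1. Draw $\boldsymbol\theta$ from the prior and simulate the first interval.
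2. For $\ell=0,\dots,L-1$:
   - 2.1 While the path disagrees with entry $\ell+1$, apply Algorithm 1 at level $\ell$ a further $\tau$ times.
   - 2.2 If entry $\ell+1$ completes a snapshot other than the last, simulate the next interval.
3. Return $\boldsymbol\theta$. If the total cost reaches $Q^6$ at any earlier point, return the current $\boldsymbol\theta$ immediately.

# Results

In this section, we state our results and outline the analysis. Complete proofs are given in Appendices S1–S7.

## Performance at short observation spacing

**Theorem 1.** *For all $d$, $\omega$ and $\eta>0$ there are positive constants $c_*$, $C_*$, $\lambda$ and $Q_0$ with the following property. Suppose that Assumptions 1–3 hold and that*

$$a_{\max}\Delta t\le c_*\kappa^{-12}.\tag{4}$$

*Then, for every $M$, every $N_t$ and every $0<h\le1/2$, Algorithm 2 has $\mathrm{err}\le h$ and expected cost at most $C_*(MN_t)^{2+\eta}h^{-\eta}$.*

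The error bound also holds for the joint law of the rate constants and the path.

Repeated sampling solves the estimation problem of [2], with an exponent of $h$ that does not grow with the dimension.

**Corollary 1.** *Under Assumptions 1–3 and Equation (4), with a suitable $c_*(d,\omega,\eta)$, the joint posterior CDF $F$ has an estimator $\hat F$ satisfying*

$$\Big(\mathbb E\sup_{\mathbf s\in\mathbb R^M}|\hat F(\mathbf s)-F(\mathbf s)|^2\Big)^{1/2}\le h$$

*at expected cost $O(M^{3+\eta}N_t^{2+\eta}h^{-2-\eta})$. The expectations include the data.*

## Mono-molecular chains

The chain $\emptyset\to X_1\to\dots\to X_{M-1}\to\emptyset$ studied in [2] has unbounded propensities. It is covered at the price of a polylogarithmic factor in the spacing.

**Corollary 2.** *Consider this mass-action chain with initial counts at most $x_{\max}$, and with priors that satisfy Assumption 2 and are supported in $[k_-,k_+]\subset(0,\infty)$. The error and cost bounds of Theorem 1 are attainable whenever $\Delta t\le c\,[\log(MN_t/h)]^{-13}$. The constants depend only on $x_{\max}$, $k_\pm$, $\omega$ and $\eta$.*

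## Exponential cost at long observation spacing

Our lower bound assumes that exponentially hard local one-way functions exist. Candidates go back to Goldreich [20], and assumptions of this form are used in [21]. The hypothesis is understood in the same cost model as the sampler.

**Hypothesis H.** There are constants $d_0$ and $c_0>0$, and efficiently constructible functions $f_n$ from $n$ bits to at most $d_0n$ bits, with two properties. Each output depends on at most $d_0$ inputs. No randomized algorithm of cost $O(2^{c_0n})$ finds a preimage of $f_n(x)$, for uniform $x$, with probability at least $1/4$ for all large $n$.

**Theorem 2.** *Assume Hypothesis H. There are constants $d$, $\omega$, $\Delta_*$ and $c>0$, and a family of mass-action networks satisfying Assumptions 1–3 with $a_{\max}=1$ and $\kappa=e^\omega$, with the following property. For $N_t=1$ and any fixed $\Delta t\ge\Delta_*$, no algorithm attains $\mathrm{err}\le1/4$ on the whole family at expected cost $O(2^{cM})$. Each reaction has at most two reactants, and each copy number is $0$ or $1$.*

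Under Hypothesis H, the same networks and priors thus pass from nearly quadratic to exponential cost as $\Delta t$ increases from one constant to another.

## Outline of the analysis

We compare two independent draws from $\pi_\ell$. In each interval, their events form small clusters, and exchanging a cluster between the draws preserves the data. If the rate constants were known, these exchanges would be independent, and rapid relaxation would follow.

Unknown rate constants couple the exchanges across all intervals. If reaction $j$ is enabled for a total time $T$, the two values of $\log k_j$ differ by about $(1+T)^{-1/2}$. An ambiguous cluster near $j$ then contributes an interaction of order $1/(1+T)$. We therefore need the number of such clusters to be a small multiple of $1+T$, even when $T$ is random and much shorter than the record. Appendices S1 and S2 show that exceptions are rare. Appendix S3 deduces that the rate constants split into small groups, and Appendix S4 converts this into a weak Poincaré inequality.

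# Conclusion

For sparse networks with bounded rates, exact and complete snapshots at a sufficiently small constant spacing remove the curse of dimensionality from Bayesian computation, on average over the data. Under Hypothesis H, a larger constant spacing restores it.

These are complexity results. Our value of $c_*$ is far too small to guide an experiment, and we report no numerical tests. The proof does not cover misspecified data, measurement error, hidden species or priors whose support reaches zero. These extensions, and the location of the transition in $\Delta t$, remain open.

# Supporting Information

In Appendices S1–S5 we rescale time so that $a_{\max}=1$, and write $\delta=\Delta t<1$. In Appendices S1–S4 the level $\ell<L$ is fixed.

## S1. Shapes and exposure times

We construct the process by thinning. Each reaction has an independent unit-rate Poisson process with uniform marks in $[0,1]$. A point is an event if its mark is at most the current propensity.

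The *support* of a set of events in one interval is the set of reactions that occur in it. The events split into *components* according to the connected components of the support. All reactions that touch a given reaction are mutually adjacent. Hence **each reaction touches at most one component, and only that component can change the species it involves.**

The *shape* $r$ of a set of events specifies how often each reaction fires, and the relative order of the events of each pair of adjacent reactions. Let $|r|$ be the number of events. Let $v(r)\le1$ be the volume of the set of firing times in $[0,1]$ that give shape $r$, with the times of each reaction listed increasingly. Put $w(r)=\delta^{|r|}v(r)$. Both $v$ and $w$ are multiplicative over components, and a single event has $v=1$.

For shapes with disjoint supports, counting suitable subsets of the Poisson points gives

$$\mathbb P(\text{interval } i\text{ contains }r_1,\dots,r_m\mid\boldsymbol\theta,\text{ the path up to }t_{i-1})\le w(r_1)\cdots w(r_m).\tag{5}$$

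We also need a counting bound. Consider pairs of shapes with $n$ events in total, with at most one component marked, whose joint support is connected and is touched by a given reaction. There are at most $C_0^n$ such objects, where $C_0=C_0(d)$. Indeed:

- the support is the range of a walk with $2n$ steps;
- the firing counts can be chosen in at most $8^n$ ways, and the mark in at most $2^n$ ways;
- two adjacent reactions with $m$ and $m'$ events can be interleaved in at most $2^{m+m'}$ ways, giving at most $2^{Dn}$ orders in all.

A connected shape *exposes* reaction $j$ from state $\mathbf x$ if $j$ touches its support and, when its events alone are executed from $\mathbf x$, every event is enabled in turn and $j$ is enabled in at least one state visited, counting $\mathbf x$. This does not depend on the order of events of nonadjacent reactions. With $c_1=e^{-2D}/(8D^2)$, define

$$q_j(\mathbf x)=\max\{(c_1/\kappa)^{|r|}v(r):r\text{ exposes }j\text{ from }\mathbf x\},$$

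where an empty maximum is zero. Let $T_j(Z)$ be the total time for which $j$ is enabled along $Z$.

**Lemma 1.** *Let $0\le u_j\le1$ and $W(\mathbf x)=\sum_ju_jq_j(\mathbf x)$. Under the unconditioned model,*

$$\mathbb E\exp\Big(\frac\delta2\sum_{i\text{ complete}}W(\mathbf X(t_{i-1}))-\sum_ju_jT_j(Z)\Big)\le e^{\sum_ju_j}.$$

*Proof.* Fix $\boldsymbol\theta$. Start the process at $\mathbf x$, and let $T_j^1$ be the enabled time during $[0,1]$. We first show that

$$\mathbb E\,e^{-\sum_ju_jT_j^1}\le e^{-W(\mathbf x)}.\tag{6}$$

For each $j$ with $q_j(\mathbf x)>0$, choose a maximizing shape $r_j$ and put $n_j=|r_j|$. Consider the Poisson points in $[0,1]$ of all reactions adjacent to its support. Let $I_j$ indicate that these points have exactly the shape $r_j$, that their marks are at most $1/\kappa$, and that they divide $[0,1]$ into gaps of length at least $1/(2n_j+2)$. Then

$$\mathbb EI_j\ge e^{-Dn_j}(2\kappa)^{-n_j}v(r_j).$$

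When $I_j=1$, all these points are events, and $j$ is enabled throughout one gap. Therefore

$$U:=\sum_ju_j(4D^2)^{-n_j}I_j\le\sum_ju_jT_j^1.$$

A given Poisson process affects at most $D^{n+1}$ indicators with $n_j=n$. Changing it therefore changes $U$ by at most $\sum_nD^{n+1}(4D^2)^{-n}\le1$. Resampling the at most $Dn_j$ processes on which $I_j$ depends shows that, for $0\le s\le1$,

$$\mathbb E[I_je^{-sU}]\ge e^{-Dn_j}\,\mathbb E[I_j]\,\mathbb E[e^{-sU}].$$

Thus $-\frac{\mathrm d}{\mathrm ds}\log\mathbb Ee^{-sU}\ge W(\mathbf x)$, and integration gives Equation (6).

Now let $m=\lceil1/\delta\rceil\le2/\delta$. For $i$ in one residue class modulo $m$, the windows $(t_{i-1},t_{i-1}+1]$ are disjoint. Continuing the path for one unit of time adds at most one to each $T_j$. Equation (6) and the Markov property give

$$\mathbb E\exp\Big(\sum_{i\text{ in the class}}W(\mathbf X(t_{i-1}))-\sum_ju_j(T_j(Z)+1)\Big)\le1.$$

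Average the exponents over the $m$ classes, and use convexity and $W\ge0$. ∎

## S2. Counting ambiguous clusters

Draw $\mathcal D_\ell$ from the model, and then draw two *replicas*, $(\boldsymbol\theta,Z)$ and $(\boldsymbol\theta',Z')$, independently from $\pi_\ell$. Each replica separately has the law of the unconditioned model. Put $\bar T_j=T_j(Z)+T_j(Z')$.

In each interval, the replicas start from the same state. The connected components of the union of their supports divide their events into *clusters*. Each cluster has two *halves*, one from each replica, and one half may be empty.

At most one cluster in an interval changes any given species. The two halves therefore make the same net change to each species recorded in $\mathcal D_\ell$ at the end of that interval. Exchanging them gives another pair of feasible paths consistent with $\mathcal D_\ell$.

Let $\mathcal U$ be the $\sigma$-field generated by $\mathcal D_\ell$ and the unordered pairs of halves. The $\bar T_j$, and the records defined next, are $\mathcal U$-measurable.

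A cluster in a complete interval is *plain* if each half is a single firing of the same reaction. Every other cluster yields one or two *records*:

- In a complete interval, consider the components of either half that have at least two events. If there are any, the one with least $v$ is the *core*, with ties broken by the earliest event. The core is a record, and its size is its number of events. Clusters in the current interval have no core.
- The components other than the core, if any, together form a record called the *remainder*. Its size is the number of events in the **whole cluster**.

A record $\alpha$ has size $n_\alpha$. Its set of *sites*, $\Sigma_\alpha$, consists of the reactions exposed by its components from the state at the start of the interval. Thus $|\Sigma_\alpha|\le Dn_\alpha$.

By Assumption 1, a cluster with at most two events in a complete interval is plain or consists of a core alone. Remainders in complete intervals therefore have size at least three.

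The *type* of a core is its shape. The type of a remainder is the pair of shapes of the halves, with the core marked. For a given interval and starting state, at most $C_0^n$ types of size $n$ have a given site. The *witness* of a core is the core itself. The witness of a remainder is a half with the smaller value of $w$. Witnesses are nonempty.

Consider a record of size $n$ with site $j$, in an interval that starts at $\mathbf x$. We claim that

$$w(\text{witness})\le\begin{cases}\delta^{1+n/6}(\kappa/c_1)^nq_j(\mathbf x)&\text{in a complete interval},\\ \delta^{n/2}&\text{in the current interval.}\end{cases}\tag{7}$$

For a core, this follows from $n\ge2$ and the definition of $q_j$. For a remainder, taking the geometric mean over the two halves gives

$$w(\text{witness})\le\delta^{n/2}\prod_{\text{components }r}v(r)^{1/2}.$$

This proves the second case. In a complete interval, let $r_0$ be a component of the remainder that exposes $j$. Either $v(r_0)=1$, or there is a core of volume at most $v(r_0)$. In both cases the product is at most $v(r_0)$. Since $n\ge3$ implies $n/2\ge1+n/6$, Equation (7) follows.

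Fix $0<\rho\le1/2$. Call a pair $(j,n)$ *overloaded* if more than $\rho^n(1+\bar T_j)$ records of size $n$ have site $j$. For a set $K$ of reactions, let $V_K$ be the total size of the records $\alpha$ for which $(j,n_\alpha)$ is overloaded for some $j\in\Sigma_\alpha\cap K$.

**Lemma 2.** *For every $t\ge1$ there is $c=c(d,t)>0$ such that, if $\delta^{1/6}\le c\rho/\kappa$, then $\mathbb Ee^{tV_K}\le2^{|K|}$ for every $K$.*

*Proof.* Let $O$ be a finite set of pairs $(j,n)$ with $j\in K$. Say that $O$ *hits* $\alpha$ if $(j,n_\alpha)\in O$ for some $j\in\Sigma_\alpha$. Let $V(O)$ be the total size of the records hit, and put

$$\|O\|=\sum_{(j,n)\in O}n,\qquad u_j=\sum_{n:(j,n)\in O}\rho^n\le1.$$

Suppose first that $O$ is a minimal set of overloaded pairs with $V(O)=V_K$. Each of its pairs hits a record that no other pair hits, so $\|O\|\le V(O)$. The definition of overloading gives $\sum_ju_j(1+\bar T_j)\le DV(O)$. With $s=t+D+1$, it follows that

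$$e^{tV_K}\le\sum_Oe^{-\|O\|}\exp\Big(sV(O)-\sum_ju_j(1+\bar T_j)\Big),$$

where the sum now runs over all finite $O$. We have $\sum_Oe^{-\|O\|}=\prod_{n\ge1}(1+e^{-n})^{|K|}\le2^{|K|}$. It therefore suffices to prove, for each fixed $O$, that

$$\mathbb E\exp\Big(sV(O)-\sum_ju_j\bar T_j\Big)\le e^{\sum_ju_j}.\tag{8}$$

For a single path $Z$ and interval $i$, consider the record types that can occur there from $\mathbf X(t_{i-1})$ and are hit by $O$. Let $F_i(Z)$ be the sum of $\prod e^{8sn}$, with $n$ the size of the type, over all finite families of such types whose witnesses have disjoint supports and are contained in interval $i$ of $Z$. The empty family contributes one. Put $F=\prod_iF_i$.

From each cluster with a record that is hit, retain one such record of largest size. The retained sizes sum to at least $V(O)/2$, and their witnesses have disjoint supports within each interval. Hence $e^{4sV(O)}\le F(Z)F(Z')$.

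Take $c=c_1e^{-8s}/(2C_0)$. By Equations (5) and (7), in a complete interval starting at $\mathbf x$,

$$\log\mathbb E[F_i\mid\boldsymbol\theta,\text{past}]\le\sum_{(j,n)\in O}C_0^ne^{8sn}\delta^{1+n/6}(\kappa/c_1)^nq_j(\mathbf x)\le\frac\delta2W(\mathbf x).$$

In the current interval, the corresponding bound is $\sum_ju_j$. Writing $\mathcal W=\frac\delta2\sum_{i\text{ complete}}W(\mathbf X(t_{i-1}))$, we obtain $\mathbb E[Fe^{-\mathcal W}]\le e^{\sum_ju_j}$.

The replicas have the same marginal law. Two applications of the Cauchy–Schwarz inequality therefore bound the left side of Equation (8) by

$$\mathbb E\big[F(Z)^{1/2}e^{-2\sum_ju_jT_j(Z)}\big]\le\big(\mathbb E[Fe^{-\mathcal W}]\big)^{1/2}\big(\mathbb E\,e^{\mathcal W-\sum_ju_jT_j(Z)}\big)^{1/2}.$$

Lemma 1 now gives Equation (8). ∎

## S3. Splitting the rate constants into small groups

Put $C_1=2e^{3\omega^2}$. For any $\lambda\ge(4C_1D^2)^2$, set

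$$\Lambda=64D^3\omega^2\lambda^D,\qquad\rho=\frac1{200\kappa\Lambda^2}.$$

Then $\Lambda^n\ge8D^3\omega^2n^3\lambda^{Dn}$ for all $n\ge1$. Choose $c_*=c_*(d,\omega,\lambda)$ so that Equation (4) implies the hypothesis of Lemma 2 with $t=3\Lambda$, and also $2\Lambda\delta\le0.03/\kappa$ and $C_0\sqrt\delta\le1/(4\lambda)$.

### The conditional law of the replicas

Call a half *positive* if it contains the earliest event of its cluster. Put $\sigma_c=1$ if the positive half of cluster $c$ belongs to $Z$, and $\sigma_c=-1$ otherwise.

Let $z$ be a component of either path, in an interval starting at $\mathbf x$. Let $R_{j,z}$ count its firings of $j$. Let $G_{j,z}=\int(g_j(\mathbf X(t))-g_j(\mathbf x))\,\mathrm dt$ over that interval, with only the events of $z$ executed. Define

$$J_{j,z}=\pm\tfrac12\big[R_{j,z}\log(k_j/k_j')-(k_j-k_j')G_{j,z}\big],$$

with the plus sign if $z$ lies in a positive half.

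For a cluster $c$ or record $\alpha$, let $J_c$ or $J_\alpha$ be the sum of $J_{j,z}$ over its components and over all $j$. A superscript $K$ restricts the sum to $j\in K$.

By Equation (1), the law of $(\boldsymbol\theta,\boldsymbol\theta',\sigma)$ given $\mathcal U$ is proportional to

$$\exp\Big(\sum_c\sigma_cJ_c\Big)\prod_j\mu_j(\mathrm dk_j)\mu_j(\mathrm dk_j').\tag{9}$$

Here $\mu_j$ is the probability measure in Equation (2), with $R_j$ and $G_j$ replaced by their averages, $\bar R_j$ and $\bar G_j$, over the two replicas.

Let $\xi_j=|\log(k_j/k_j')|\le\omega$. Then

$$\int\exp\Big(\frac{\xi_j^2(1+\bar T_j)}{16\kappa}\Big)\,\mathrm d(\mu_j\otimes\mu_j)\le C_1.\tag{10}$$

This is immediate if $\bar T_j=0$. Otherwise, first omit the prior density of $\phi=\log k_j$, keeping its support. The remaining log density is $\bar R_j\phi-e^\phi\bar G_j$, whose second derivative is at most $-\bar T_j/(2\kappa)$.

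The Brascamp–Lieb inequality [22] states that a log density with second derivative at most $-1/s^2$ has variance at most $s^2$. Applying it to every exponential tilt shows that $\phi-\phi'$ is sub-Gaussian with variance proxy $4\kappa/\bar T_j$. Hence $\exp(\xi_j^2\bar T_j/(16\kappa))$ has mean at most $\sqrt2$. Restoring the two prior densities costs a factor $e^{2\omega}$, and $\xi_j\le\omega$. This proves Equation (10).

We next bound the $J$ terms. We have $|J_{j,z}|\le\xi_j(R_{j,z}+1)/2$, and $J_{j,z}=0$ unless $z$ exposes $j$. Each reaction touches at most one component in each half. Consequently, for a record,

$$|J_\alpha^K|\le2D\omega n_\alpha,\qquad(J_\alpha^K)^2\le4D^2n_\alpha^2\sum_{j\in\Sigma_\alpha\cap K}\xi_j^2.\tag{11}$$

In a plain cluster the count terms cancel. If it lies in interval $i$, the contribution of $j$ has modulus at most $\xi_j\bar T_{j,i}/2$, where $\bar T_{j,i}\le2\delta$ is the part of $\bar T_j$ from that interval. Thus

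$$(J_c^K)^2\le D\delta\sum_{j\in K\text{ touching }c}\xi_j^2\bar T_{j,i}.\tag{12}$$

### Bonds and groups

Summing Equation (9) over $\sigma$ leaves the interaction $\sum_c\log\cosh J_c$. We write it as $\sum_\alpha\Phi_\alpha$, with one *bond* $\alpha$ for each plain cluster and each record.

For a plain cluster or a core, let $\Phi_\alpha=\log\cosh J_\alpha$, and let $S_\alpha$ be the set of reactions touching it. For the remainder of a cluster $c$ with core $*$, let

$$\Phi_\alpha=\log\cosh J_c-\log\cosh J_*,$$

with $J_*=0$ if there is no core, and let $S_\alpha$ be the set of reactions touching $c$.

Each $S_\alpha$ is connected, and $\Phi_\alpha$ depends only on the rate constants in $S_\alpha$. We have $|S_\alpha|\le Dn_\alpha$ for records and $|S_\alpha|\le D$ for plain clusters.

Call a record *heavy* if $(j,n_\alpha)$ is overloaded for one of its sites, and *light* otherwise. Let $\Xi_\alpha=\sum_{j\in\Sigma_\alpha}\xi_j^2$. Let $\Xi_*$ denote this quantity for the core if $\alpha$ is a remainder with a core, and zero otherwise. Writing $n=n_\alpha$, define

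$$\Psi_\alpha=\begin{cases}D\delta\sum_{j\in S_\alpha}\xi_j^2\bar T_{j,i}&\text{for a plain cluster in interval }i,\\ 2D\omega n&\text{for a heavy record},\\ 4D^2n^2(\Lambda^n\Xi_\alpha+\Lambda^{-n}\Xi_*)&\text{for a light record.}\end{cases}$$

Then $|\Phi_\alpha|\le\Psi_\alpha$. This follows from Equations (11) and (12), together with

$$|\log\cosh(x+y)-\log\cosh x|\le\min\{|y|,\ |xy|+y^2/2\}$$

and $|xy|+y^2/2\le\Lambda^{-n}x^2+\Lambda^ny^2$.

Given $\mathcal U$, $\boldsymbol\theta$ and $\boldsymbol\theta'$, declare each bond *open* with probability $1-e^{-\Phi_\alpha-\Psi_\alpha}$, independently of the other bonds and of $\sigma$. Join two reactions if they belong to $S_\alpha$ for some open bond. The resulting connected components, including singletons, are the *groups*.

The sum $\sum_\alpha\Psi_\alpha$ equals a constant plus $\sum_j\gamma_j\xi_j^2$, where the $\gamma_j\ge0$ are $\mathcal U$-measurable. Let $\tilde\mu_j$ be the probability measure proportional to $e^{-\gamma_j\xi_j^2}\mu_j\otimes\mu_j$. Given $\mathcal U$, the law of the rate constants and open bonds is proportional to

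$$\prod_{\alpha\text{ open}}\big(e^{\Phi_\alpha+\Psi_\alpha}-1\big)\prod_j\mathrm d\tilde\mu_j.\tag{13}$$

Equation (10) also holds for $\tilde\mu_j$, because reweighting by a decreasing function of $\xi_j$ cannot increase the mean of an increasing function of $\xi_j$.

Put $H_K=\prod_c\cosh J_c^K$. Let $\mathcal G$ be the event that every cluster has at most $b$ events and every group $K$ satisfies $|K|\le b$ and $H_K\le e^b$.

**Lemma 3.** *Under Equation (4), $\mathbb P(\mathcal G^c)\le2MN_t\lambda^{1-b/2}$.*

*Proof.* Fix a connected set $K$. If $K$ is a group, each open bond lies in $K$ or in its complement. All weights in Equation (13) are nonnegative, so the total weight from the complement is at most the normalizing constant. Moreover, the open bonds in $K$ satisfy $\sum|S_\alpha|\ge|K|-1$. Therefore

$$\mathbb E\big[\mathbb 1_{\{K\text{ is a group}\}}H_K^{\log\lambda}\mid\mathcal U\big]\le\lambda^{1-|K|}\int H_K^{\log\lambda}\prod_{\alpha:S_\alpha\subset K}\big[1+\lambda^{|S_\alpha|}(e^{2\Psi_\alpha}-1)\big]\prod_{j\in K}\mathrm d\tilde\mu_j.\tag{14}$$

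We bound the logarithm of the integrand. A bond contributes at most

$$\min\{2\lambda^{|S_\alpha|}\Psi_\alpha,\ |S_\alpha|\log\lambda+2\Psi_\alpha\}.$$

For a heavy record this is at most $\Lambda n_\alpha$. For a light record it is at most $\Lambda^{2n_\alpha}\Xi_\alpha+\min\{1,\Xi_*\}$, because $\Xi_*\le D\omega^2n_\alpha$. We charge the last term to the core, whose bond also lies in $K$. We use the bound $1$ if the core is heavy and $\Xi_*$ if it is light.

For $H_K^{\log\lambda}$, we separate each core from its remainder by

$$\log\cosh(x+y)\le\min\{x^2,|x|\}+\min\{y^2,|y|\}.$$

By Equation (11), a record counted in $V_K$ then contributes at most $\Lambda n_\alpha$. Any other record contributes at most $\Lambda^{2n_\alpha}\sum_{j\in\Sigma_\alpha\cap K}\xi_j^2$.

In total, the records counted in $V_K$ contribute at most $3\Lambda V_K$. Each other record contributes at most $3\Lambda^{2n_\alpha}\sum_{j\in\Sigma_\alpha\cap K}\xi_j^2$. For $j\in K$, at most $\rho^n(1+\bar T_j)$ of these other records have size $n$ and site $j$.

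Each reaction touches at most one cluster per interval. By Equation (12), plain clusters therefore contribute at most $2\Lambda\delta\sum_{j\in K}\xi_j^2\bar T_j$ in total.

Since $3\sum_{n\ge1}(\Lambda^2\rho)^n+2\Lambda\delta\le1/(16\kappa)$, the integrand in Equation (14) is at most

$$\exp\Big(3\Lambda V_K+\sum_{j\in K}\frac{\xi_j^2(1+\bar T_j)}{16\kappa}\Big).$$

Equation (10) and Lemma 2 bound the expectation of Equation (14) by $\lambda(2C_1/\lambda)^{|K|}$. There are at most $MD^{2m}$ connected sets of size $m$, so

$$\mathbb E\sum_{\text{groups }K}\lambda^{|K|/2}H_K^{\log\lambda}\le M\lambda\sum_{m\ge1}\big(2C_1D^2/\sqrt\lambda\big)^m\le M\lambda.$$

By Markov's inequality, some group violates the conditions of $\mathcal G$ with probability at most $M\lambda^{1-b/2}$.

Finally, a cluster with $n$ events has a half with $w\le\delta^{n/2}$. By Equation (5), some cluster has more than $b$ events with probability at most $2MN_t\sum_{n>b}(C_0\sqrt\delta)^n\le MN_t\lambda^{-b}$. ∎

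## S4. Relaxation of the local moves

A *block* is a pair $B=(i,S)$, with $i$ as in Algorithm 1, $S$ connected and $|S|\le b$. Let $\Pi_B$ be the kernel of lines 2–6 of Algorithm 1, and let $P$ be the kernel of the whole move.

Each $\Pi_B$ is a conditional expectation under $\pi_\ell$. This is clear for $i=0$. For $i\ge1$, suppose that the test in line 3 is passed. The only factors of Equation (1) that depend on the events of the block belong to reactions touching $S$. The species of those reactions are changed only by $S$. Lines 4–6 therefore sample the block given $\boldsymbol\theta$, the other events, $\mathcal D_\ell$ and the restriction to at most $b$ events.

Thus $P$ is a mixture of orthogonal projections on $L^2(\pi_\ell)$. Each block is selected with probability at least $(2MN_tD^{2b})^{-1}$.

**Lemma 4.** *Let $\varepsilon=\mathbb P(\mathcal G^c\mid\mathcal D_\ell)$. For every $f$ with values in $[0,1]$,*

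$$\mathrm{Var}_{\pi_\ell}f\le\tau_0\langle f,(I-P)f\rangle+\varepsilon,\qquad\mathrm{Var}_{\pi_\ell}(P^\tau f)\le e^{-\tau/\tau_0}+\varepsilon.$$

*Proof.* Put $f_B=f-\Pi_Bf$, and evaluate all functions at the first replica. Let $\mathcal V$ be generated by $\mathcal U$, the open bonds and, for each group $K$, the unordered pair of vectors $\{(k_j)_{j\in K},(k_j')_{j\in K}\}$. The event $\mathcal G$ belongs to $\mathcal V$.

Exchanging the replicas preserves $\mathcal V$ and the joint law. The two values of $f$ therefore have the same conditional law given $\mathcal V$, and

$$\mathrm{Var}_{\pi_\ell}f=\tfrac12\mathbb E\big[(f(\boldsymbol\theta,Z)-f(\boldsymbol\theta',Z'))^2\mid\mathcal D_\ell\big]\le2\,\mathbb E\big[\mathrm{Var}(f\mid\mathcal V)\mid\mathcal D_\ell\big].\tag{15}$$

Condition on $\mathcal V$ and assume $\mathcal G$. Let $s_K=\pm1$ specify which vector of group $K$ belongs to the first replica. Equation (13) is invariant under each such exchange, so the $s_K$ are independent and uniform. Given $s$, the $\sigma_c$ are independent, with probabilities proportional to $e^{\sigma_cJ_c}$. Call their joint law $\chi_s$, and put $\bar f(s)=\chi_s(f)$.

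We use the Efron–Stein inequality [23]: the variance of a function of independent variables is at most the sum of its mean variances in one variable at a time.

Let $B(c)$ be the block formed by the interval and support of cluster $c$. Both values of $\sigma_c$ pass the test in line 3, and they give the same value of $\Pi_{B(c)}f$. The mean variance of $f$ in $\sigma_c$ is therefore at most $\chi_s(f_{B(c)}^2)$. In particular,

$$\mathrm{Var}_{\chi_s}f\le\sum_c\chi_s(f_{B(c)}^2).\tag{16}$$

Now let $\tilde s$ differ from $s$ only at group $K$. This changes the sign of $J_c^K$ and leaves $J_c-J_c^K$ fixed. Since $\cosh(x+y)\cosh(x-y)\le\cosh^2x\cosh^2y$,

$$\sum_\sigma\sqrt{\chi_s(\sigma)\chi_{\tilde s}(\sigma)}\ge H_K^{-1}.$$

By the Cauchy–Schwarz inequality, $\min(\chi_s,\chi_{\tilde s})$ has mass at least $e^{-2b}/2$. Its normalization $\chi$ satisfies $\chi\le2e^{2b}\chi_s$, and likewise for $\tilde s$. All three laws have the same marginal on the clusters that $K$ does not touch.

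The number $a=\chi(\Pi_{(0,K)}f)$ is the same for $s$ and $\tilde s$, since $\Pi_{(0,K)}f$ does not depend on the rate constants in $K$. Let $f^\circ$ be the $\chi_s$-average of $f$ over the signs of the clusters that $K$ touches. Then

$$\bar f(s)-a=\chi\big(f^\circ-f+f_{(0,K)}\big).$$

Jensen's inequality and the argument for Equation (16) give

$$(\bar f(s)-a)^2\le4e^{2b}\,\chi_s\Big(f_{(0,K)}^2+\sum_{c\text{ touched by }K}f_{B(c)}^2\Big).$$

Averaging over $s$ and $\tilde s$ bounds the variance of $\bar f$ in $s_K$. Each cluster is touched by at most $Db$ groups, and distinct clusters and groups give distinct blocks. Applying the Efron–Stein inequality to $s$ and adding Equation (16), we obtain, on $\mathcal G$,

$$\mathrm{Var}(f\mid\mathcal V)\le5Db\,e^{2b}\,\mathbb E\Big[\sum_Bf_B^2\,\Big|\,\mathcal V\Big].$$

Outside $\mathcal G$, the conditional variance is at most $1/4$. Also,

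$$\sum_B\pi_\ell(f_B^2)\le2MN_tD^{2b}\langle f,(I-P)f\rangle.$$

Equation (15) now gives the first assertion.

Since $0\le P\le I$, we have $\mathrm{Var}f-\mathrm{Var}(Pf)\ge\langle f,(I-P)f\rangle$. As $P$ preserves the range $[0,1]$, iteration gives the second assertion. ∎

## S5. Proof of Theorem 1

We may assume $\eta\le1$. We take $Q_0$ sufficiently large after $\lambda$ has been fixed. Lemma 3 then gives $\mathbb P(\mathcal G^c)\le Q^{-98}$. With $\zeta=(e^{-\tau/\tau_0}+\varepsilon)^{1/2}$, we have $\mathbb E\zeta\le Q^{-48}$.

**Error of one stage.** Consider a reference algorithm that has no total budget, but fails after $n=Q^{10}$ unsuccessful tests at any one level. Algorithm 2 agrees with it until the budget is exhausted.

Start its stage $\ell$ from $\pi_\ell$. Let $A$ be the event that the next entry is matched, and put $p=\pi_\ell(A)$. Define

$$\phi_0=1,\qquad\phi_{r+1}=P^\tau(\mathbb 1_{A^c}\phi_r),\qquad m_r=\pi_\ell(\phi_r).$$

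By reversibility, $\phi_r$ is the sub-probability density of the state presented to test $r+1$. It takes values in $[0,1]$, so Lemma 4 gives $\|\phi_r-m_r\|_1\le\zeta$. Hence $m_{r+1}\le(1-p)m_r+\zeta$, and so $m_r\le(1-p)^r+r\zeta$.

The accepted state has density $\mathbb 1_A\sum_{r<n}\phi_r$. This has mass $1-m_n$ and lies within $n\zeta$, in $L^1$, of a multiple of $\mathbb 1_A$. Counting failure as an outcome, the total variation error of the stage is at most

$$n\zeta+m_n\le2n\zeta+(1-p)^n.$$

Given $\mathcal D_\ell$, each value of the next entry occurs with its own probability $p$. At most $(b+1)^d$ values can result from at most $b$ firings of the reactions that change the species. All other values have total averaged probability at most $Q^{-98}$, since they force a cluster with more than $b$ events.

Using $p(1-p)^n\le1/n$, the mean error of the stage is at most $Q^{-9}$. Markov kernels contract total variation, so these errors add. As $L\le Q$, the mean error at any level of the reference algorithm is at most $Q^{-8}$.

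**Cost of one move.** Fix a block $(i,S)$ with $i\ge1$, and condition the model on $\boldsymbol\theta$ and $\mathbf X(t_{i-1})$. Let $\varpi(y)$ be the probability that one simulation survives line 4 and gives net change $y$ in the species tested in line 5.

The probability that the model path passes line 3, with net change $y$ from $S$, is at most $\varpi(y)$. Indeed, Equation (1) factorizes on this event, and the factors of the reactions not touching $S$ integrate to at most one.

Given $y$, the move needs $1/\varpi(y)$ trials on average. There are at most $\binom{2b}b\le4^b$ possible values of $y$. A move started from $\pi_\ell$ therefore has expected cost $O(b^24^b)$, after averaging over the data.

**Total cost.** Let $\psi$ be the expected cost, capped at $Q^6$, of $\tau$ moves and one test, as a function of the starting state. Then $\pi_\ell(\psi)$ depends only on $\mathcal D_\ell$, and stationarity gives $\mathbb E\pi_\ell(\psi)=O(\tau b^24^b)$.

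Started from $\pi_\ell$, line 2.1 has expected capped cost at most

$$O(1)+\sum_{r<n}\pi_\ell(\phi_r\psi)\le O(1)+\pi_\ell(\psi)\big(\min\{1/p,n\}+n^2\zeta\big)+n\zeta Q^6.$$

Averaging over the next entry as above, and then over $\mathcal D_\ell$, gives $O((b+1)^d\tau b^24^b)$. Using the actual starting law in place of $\pi_\ell$ adds at most $Q^6Q^{-8}$. Simulating a new interval has expected cost $O(M^2)$.

Summing over the $L\le dMN_t$ levels, the expected cost is

$$O\big((MN_t)^2e^{C_2b}\log Q\big),$$

where $C_2$ depends only on $d$. Choose $\lambda\ge(4C_1D^2)^2$ with $200C_2/\log\lambda\le\eta/2$. The cost is then $O((MN_t)^2Q^\eta)$, as claimed.

By Markov's inequality, the budget is exhausted with probability $O(Q^{-3})$. The total error is at most $Q^{-8}+O(Q^{-3})\le h$. ∎

## S6. Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with error $h^2/4$ and exponent $\eta/2$. The CDF of the output then differs from $F$ by at most $h/2$ in root mean square uniform norm.

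Orthants in $\mathbb R^M$ have VC dimension $M$. The empirical CDF of $n$ independent samples therefore has mean squared uniform error $O(M/n)$ [23]. It suffices to take $n=O(Mh^{-2})$ independent runs. ∎

*Proof of Corollary 2.* Given $\boldsymbol\theta$, the fluxes $y_j=k_{j+1}\mathbb EX_j$ satisfy $\dot y_j=k_{j+1}(y_{j-1}-y_j)$, with $y_0=k_1$. They remain at most $k_+\max\{1,x_{\max}\}$, so the means are uniformly bounded. Each $X_j(t)$ is a sum of independent Bernoulli and Poisson variables [24]. Hence $\mathbb Ee^{X_j(t)}$ is also uniformly bounded.

Let $B=\lceil20\log Q\rceil$. By the Cauchy–Schwarz inequality, the expected number of jumps that take a count above $B$ during the record is $O(MN_te^{-B/2})=O(Q^{-9})$.

Replace each first-order propensity $kx$ by $k\min\{x,B\}$. This changes the law of $(\boldsymbol\theta,\mathcal D)$ by $O(Q^{-9})$ in total variation. The modified model satisfies Assumptions 1–3 with $d=2$, $a_{\max}=k_+B$ and $\kappa=Bk_+/k_-$. It satisfies Equation (4) if $c$ is small enough.

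Run Algorithm 2 for the modified model with target $h/2$. Equation (3) is the total variation distance between the laws of $(\hat{\boldsymbol\theta},\mathcal D)$ and $(\boldsymbol\theta,\mathcal D)$. Returning to the original model therefore adds $O(Q^{-9})$ to the error. Because of the budget, it adds $O(Q^{-3})$ to the expected cost. ∎

## S7. Proof of Theorem 2

Let $f=f_n$ be as in Hypothesis H, and fix a small $\epsilon>0$. At most $\epsilon n$ inputs feed more than $d_0^2/\epsilon$ outputs. We build one network for each assignment of these inputs. After making the assignment, discard unused inputs and outputs with no remaining input.

**The network.** For each remaining input $v$, start with one molecule of $U_v$ and include the two reactions

$$U_v\xrightarrow{k_{v,s}}\sum_{o\text{ reading }v}Y_{v,o,s},\qquad s\in\{0,1\}.$$

For an output $o$ with remaining inputs $v_1,\dots,v_m$, start with one molecule of $A_{o,\emptyset}$. For each binary word $w$ of length $r<m$ and each $s\in\{0,1\}$, include

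$$A_{o,w}+Y_{v_{r+1},o,s}\to A_{o,ws}.$$

For words of full length $m$, the symbol $A_{o,w}$ denotes one of just two species, according to the value of output $o$ on $w$.

Give all rate constants independent log-uniform priors on $[e^{-\omega},1]$, with $\omega=20/\epsilon$. Assumptions 1–3 hold. The numbers of species and reactions are $O(n)$, with constants depending only on $d_0$.

**The snapshot is nearly determined by $f(x)$.** Let $x_v$ be the index of the reaction that eventually consumes $U_v$. These bits are independent and uniform, and the terminal state is determined by $f(x)$.

The probability that a given input or output is unfinished at time $\Delta t$ tends to zero uniformly as $\Delta t\to\infty$. Each unfinished input or output accounts for boundedly many coordinates that differ from the terminal state. By Markov's inequality, there is a constant $\Delta_*$ such that, for $\Delta t\ge\Delta_*$, the snapshot $\mathcal D$ is within Hamming distance $\epsilon n$ of the terminal state with probability at least $0.9$.

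**A posterior sample is close to a preimage.** Draw $(\boldsymbol\theta',Z')$ from the exact posterior given $\mathcal D$, and continue $Z'$ indefinitely. Marginally, it has the law of the model.

Let $\hat x_v$ be the index of the larger of $k'_{v,0}$ and $k'_{v,1}$. It differs from the choice made by $Z'$ with probability at most

$$\mathbb Ee^{-|\log(k'_{v,0}/k'_{v,1})|}\le2/\omega.$$

With probability at least $0.9$, there are at most $\epsilon n$ such differences.

Define $x'$ to use the choice of $Z'$ for inputs consumed by time $\Delta t$, and to agree with $x$ elsewhere. Then $f(x')=f(x)$. For a finished output, the value is displayed in $\mathcal D$. For an unfinished output, the value of each consumed input is displayed by a molecule $Y_{v,o,s}$ or by the word in $A_{o,w}$, so $x$ and $x'$ agree on all its inputs.

Thus, with probability at least $0.8$, the snapshot is within distance $\epsilon n$ of the terminal state and $\hat x$ is within distance $2\epsilon n$ of a preimage.

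**The inverter.** Suppose that a sampler has error at most $1/4$ and expected cost $O(2^{cM})$ on the family. Given $f(x)$, proceed as follows.

1. Enumerate the assignments of the high-degree inputs.
2. For each assignment, enumerate the binary states within distance $\epsilon n$ of the terminal state.
3. Run the sampler on each such state, stopping it at ten times the bound on its expected cost.
4. Search for a preimage within distance $2\epsilon n$ of the resulting $\hat x$.

The run with the correct assignment and snapshot shows that this succeeds with probability at least $0.8-0.25-0.1>1/4$. For small enough $\epsilon$, the enumerations together contribute a factor $O(2^{c_0n/3})$. For small enough $c$, we have $cM\le c_0n/3$. The total cost is $O(2^{c_0n})$, contradicting Hypothesis H. ∎
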